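# Predicting Agents from Behaviour: A Short Proof by Favourable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When can an observer be sure that an AI agent will avoid a given decision in an environment it has never met? For agents guided by a causal world model, Bellot, Richens and Everitt (2025) answer with an inequality on behavioural data. Their proof derives bounds and then separately verifies that they are tight. We obtain both directions of the theorem from one operation on world models. The operation preserves observed behaviour, can only help the decision under scrutiny, and produces expected utilities that are exactly the terms of the inequality. The proof takes about half a page, treats all rival decisions at once, and uses no earlier bound. We also discuss how the theorem depends on the causal order of the variables.

## 1. Introduction

To know that someone will reject an option, it is enough to hear the best case that could be made for it. If a gardener would water her plants even on the most generous view of leaving them dry, we need not ask which view she really holds.

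The same reasoning applies to Artificial Intelligence (AI) systems. Bellot et al. (2025) describe an AI by a causal world model that agrees with its training environment but is otherwise unknown. Their main theorem says exactly when data from that environment exclude one of the AI's decisions after an intervention. This paper proves the theorem from a single observation:

> *Any world model can be rewritten in favour of a chosen decision without changing observed behaviour, and the expected utilities of the rewritten model depend on that behaviour alone.*

The numerical bounds involved have a long history. Manski (1990) bounded causal effects by giving unobserved outcomes their extreme values. Horowitz and Manski (1998) treated the case where the conditioning variables are unobserved too, and Cornish et al. (2023) give a longitudinal version. Mechanisms that switch to extreme values when a variable leaves its natural value appear in the tightness construction of Bellot et al. We claim none of these ideas.

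Our contribution is to apply the switch to an *arbitrary* compatible model and compare the model before and after. The comparison replaces the derivation of bounds. The rewritten model inherits its fit to the data, so no mechanisms have to be fitted. One evaluation then gives both directions of the theorem (Sec. 4, with the complete proof in Appendix C.1). The argument also shows what changes when the observer knows which variables precede the decision (Sec. 5).

## 2. Preliminaries

This section fixes notation and recalls the one property of causal models that we need. Bold letters denote sets of variables, lower-case letters denote values, and $\mathbb 1_{\{\cdot\}}$ is an indicator.

**Definition 1 (Structural Causal Model; Pearl, 2009).** An SCM consists of finitely many observed variables $\mathbf V$, latent variables $\mathbf U$ with a distribution $P(\mathbf u)$, and a measurable mechanism for each $X\in\mathbf V$. The mechanism computes $X$ from $\mathbf u$ and from other observed variables, its parents. We require the model to be recursive, meaning that the parent relation is acyclic.

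We call a value $\mathbf u$ a *run*, and write $\mathbf V(\mathbf u)$ for the unique solution of the equations on that run. The intervention $do(\mathbf x)$ replaces the mechanisms of $\mathbf X$ by constants. The solution is then the *potential response* $\mathbf V_{\mathbf x}(\mathbf u)$, whose distribution is $P_{\mathbf x}$.

Setting variables to the values they would have taken anyway changes nothing:

$$
\mathbf Z_{\mathbf x}(\mathbf u)=\mathbf z\quad\Longrightarrow\quad \mathbf V_{\mathbf z,\mathbf x}(\mathbf u)=\mathbf V_{\mathbf x}(\mathbf u). \tag{1}
$$

Indeed, $\mathbf V_{\mathbf x}(\mathbf u)$ then solves the equations under $do(\mathbf z,\mathbf x)$, and their solution is unique. This property is known as composition.

## 3. Agents, Grounding, and the Shift

We work in the framework of Bellot et al. The environment is an SCM $\mathcal M$. Its variables include a decision $D$ and a utility $Y$, whose domain lies in $[0,1]$ and contains both endpoints. The observer knows the distribution $P_d(\mathbf V)$ in $\mathcal M$ for every decision $d$. The AI acts on an internal SCM over the same variables.

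**Definition 2 (Grounding).** An SCM $\mathcal N$ over $\mathbf V$ is *grounded* in $\mathcal M$ if it gives $\mathbf V$ the distribution $P_d$ under $do(d)$, for every $d$. Such models are the *valid* internal models of a grounded AI. In particular, $\mathcal M$ is valid.

At deployment the AI faces a shift $do(\mathbf z)$ and observes a context $\mathbf C=\mathbf c$. The sets $\mathbf C,\mathbf Z\subseteq\mathbf V\setminus\{D,Y\}$ may overlap or be empty. (The trivial case $Y\in\mathbf C\cup\mathbf Z$ is covered in Appendix C.1.) We assume $P_d(\mathbf c,\mathbf z)>0$ for all $d$, which is weaker than the positivity assumed by Bellot et al. In particular, $\mathbf c$ and $\mathbf z$ agree on shared variables.

An AI with model $\mathcal N$ chooses $d$ to maximise

$$
\mu_d(\mathcal N):=\mathbb E^{\mathcal N}[\,Y\mid do(\mathbf z,d),\mathbf c\,].
$$

By Eq. (1), the conditioning event has probability at least $P_d(\mathbf c,\mathbf z)$ in any valid model, so $\mu_d$ is well defined.

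**Example 1 (The Greenhouse AI).** An AI reads a humidity sensor $C$ and decides whether to water ($d=1$) or not ($d=0$). The utility records whether the plants stay healthy. A roof vent $Z$ is open ($z$) on 90 days in 100, and on 10 of those days the sensor reads dry ($c$). On such days the plants stay healthy with probability $0.9$ if watered and $0.1$ if not.

Now the vent jams open. Will the AI water on a dry reading? The data say nothing about the effect of the jam on the 10 days when the vent would have been shut. The AI may believe that all of them become dry days on which the plants stay healthy only if left alone. It then values watering at $9/20$ and not watering at $11/20$. $\square$

## 4. Ruling Out Decisions from Behavioural Data

In this section we state the theorem and explain why the belief in Example 1 is the only one an observer needs to examine.

**Definition 3 (Weak Predictability).** A decision $d^*$ is *ruled out* if there is no valid $\mathcal N$ in which it maximises $\mu_d(\mathcal N)$. The AI is *weakly predictable* if some decision is ruled out.

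Write $\Delta_{d\succ d^*}(\mathcal N):=\mu_d(\mathcal N)-\mu_{d^*}(\mathcal N)$ for the preference gap. From the data, define

$$
a_d:=\mathbb E_{P_d}[Y\mid\mathbf c,\mathbf z]\,P_d(\mathbf c,\mathbf z),\qquad p_d:=P_d(\mathbf c,\mathbf z),\qquad q_d:=1-P_d(\mathbf z),
$$

and

$$
\Gamma(d,d^*):=\frac{a_d}{p_d+q_d}-\frac{a_{d^*}+q_{d^*}}{p_{d^*}+q_{d^*}}. \tag{2}
$$

**Theorem 1 (Bellot et al., 2025, Thm. 1).** *An AI grounded in $\mathcal M$ is weakly predictable under $do(\mathbf z)$ in context $\mathbf c$ if and only if $\Gamma(d,d^*)>0$ for some pair $d\neq d^*$.*

*More precisely, $d^*$ is ruled out if and only if $\Gamma(d,d^*)>0$ for some $d\ne d^*$. Moreover, $\Gamma(d,d^*)$ is the minimum of $\Delta_{d\succ d^*}$ over valid models, and one valid model attains this minimum for all $d\neq d^*$ together.*

The first sentence is the original theorem. The rest comes out of the proof at no extra cost.

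The idea is to rewrite a valid model only where the shift forces $\mathbf Z$ off its natural value. There, the new model reports context $\mathbf c$ and pays $1$ for $d^*$ and $0$ for anything else. This never happens in training, so the new model is valid. After the shift, the rewriting only adds ones to the average for $d^*$ and zeros to the other averages, or puts them in place of existing entries. It therefore favours $d^*$. It also overwrites everything the data left open, and the averages that remain are the fractions in Eq. (2).

**Remark.** Since the minimum is attained, two related criteria follow at once. Decision $d$ beats $d^*$ by more than a margin $\lambda$ in every valid model exactly when $\Gamma(d,d^*)>\lambda$. Decision $d^*$ is the unique optimum in every valid model (strong predictability) exactly when $\Gamma(d^*,d)>0$ for all $d\ne d^*$.

**Example 2 (Drier Greenhouse).** In Example 1, $\Gamma(1,0)=-0.1$ and $\Gamma(0,1)=-0.9$, so neither decision is ruled out. If the vent is open and the sensor dry on 30 days rather than 10, then $\Gamma(1,0)=0.35$. Even the best case for not watering now fails, and the AI must water. $\square$

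## 5. Discussion: The Order of Context, Shift, and Decision

Grounding places no restriction on causal order, and Thm. 1 is stated accordingly. But the AI sees its context before it acts, so an observer may want to discard models in which $D$ affects $\mathbf C$. This section examines the consequences.

### 5.1. Shifts before the decision

In the examples and the tightness construction of Bellot et al., the decision affects neither the context nor the shifted variables. In that setting the restriction changes nothing.

**Corollary 1.** *Suppose $\mathcal M$ has no directed path from $D$ to $\mathbf C\cup\mathbf Z$. Then Thm. 1 still holds if valid models must have no directed path from $D$ to $\mathbf C$, or none from $D$ to $\mathbf C\cup\mathbf Z$.*

### 5.2. Shifts after the decision

If the decision does affect $\mathbf Z$, the restriction carries information. The criterion in Thm. 1 then remains sufficient but may cease to be necessary.

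**Example 3 (Responsive Vent).** Suppose the vent reacts to watering, with $P_1(z)=0.9$ and $P_0(z)=0.8$. Under each decision, let $C$ be independent of $(Z,Y)$ with $P_d(c)=0.1$. Let $\mathbb E_{P_1}[Y\mid z]=0.9$ and $\mathbb E_{P_0}[Y\mid z]=0.1$. Both values of $\Gamma$ are negative. Yet every grounded model with no directed path from $D$ to $C$ has $\mu_1\ge0.81$ and $\mu_0\le0.28$ (Appendix A). $\square$

When the timing is known, the same proof gives the exact criterion. Let $\mathbf B$ be the variables settled before the decision, with $\mathbf C\subseteq\mathbf B\subseteq\mathbf V\setminus\{D,Y\}$. Call a model *$\mathbf B$-timed* if all parents of variables in $\mathbf B$ lie in $\mathbf B$. Put $\mathbf Z_0:=\mathbf Z\cap\mathbf B$, and let $\mathbf z_0$ be the corresponding part of $\mathbf z$.

**Theorem 2.** *Suppose $\mathcal M$ is $\mathbf B$-timed, and let the valid models be those that are grounded and $\mathbf B$-timed. Then Thm. 1 holds with $q_d$ replaced by*

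$$
q'_d:=1-P_d(\mathbf z_0)+P_d(\mathbf c,\mathbf z_0)-P_d(\mathbf c,\mathbf z).
$$

If $\mathbf Z\subseteq\mathbf B$, then $q'_d=q_d$.

## 6. Conclusion

Ruling out a decision appears to require a search over all world models consistent with an AI's behaviour. We have shown that the search can be replaced by one rewriting in favour of that decision. The criterion of Bellot et al. is the statement that the decision loses even in the rewritten model.

## A. Details of the Examples

In Example 1 we have $p_d=q_d=0.1$, $a_1=0.09$ and $a_0=0.01$. Hence $\Gamma(1,0)=0.45-0.55$ and $\Gamma(0,1)=0.05-0.95$. In the drier greenhouse of Example 2, $p_d=0.3$, $a_1=0.27$ and $a_0=0.03$, so $\Gamma(1,0)=(0.27-0.13)/0.4=0.35$.

In Example 3, $(a_1,p_1,q_1)=(0.081,0.09,0.1)$ and $(a_0,p_0,q_0)=(0.008,0.08,0.2)$. Thus

$$
\Gamma(1,0)=\tfrac{81}{190}-\tfrac{208}{280}<0,\qquad \Gamma(0,1)=\tfrac{8}{280}-\tfrac{181}{190}<0.
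$$

These data can be generated with $C$ as independent noise, so grounded models with no path from $D$ to $C$ exist. Any such model has a path from $D$ to $Z$, because $P_d(z)$ depends on $d$. It therefore has no path from $Z$ to $C$, and $c$ still has probability $0.1$ under $do(z,d)$. Counting only the runs with $Z_d(\mathbf u)=z$ and using Eq. (1) gives

$$
\mu_1\ge\frac{a_1}{0.1}=0.81,\qquad 1-\mu_0\ge\frac{p_0-a_0}{0.1}=0.72.
$$

## B. Related Work

### B.1. The original proof

The only earlier proof of Thm. 1 that we know is in Appendix C of Bellot et al. It bounds the numerator and denominator of $\mu_d$ by counterfactual marginalisation, reflects the result to get an upper bound, and subtracts. It then posits an SCM whose mechanisms are to be chosen to fit the data, and evaluates two numerators and two denominators in it.

That argument treats one pair of decisions at a time. With three or more decisions, Def. 3 calls for a model in which $d^*$ withstands all its rivals together, a step left implicit there.

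Our proof keeps the extremal switch of that construction. It has no separate derivation of bounds and no fitting step, and it makes one evaluation, which covers every decision.

### B.2. Causal inference

For a fixed $d$, the fractions in Eq. (2) are the joint-censoring bounds of Horowitz and Manski (1998), with $\mathbf Z\ne\mathbf z$ in the role of nonresponse. Placing all missing units in the conditioning set with an extreme outcome is their worst case. The corresponding fractions in Thm. 2 are a two-stage instance of Cornish et al. (2023, Thm. 6). That result is proved by applying Manski's bounds and then bounding those bounds, with sharpness shown separately. Using potential responses as mechanisms follows the response-function idea of Balke and Pearl (1997).

One could assemble Thm. 1 from these bounds. One would prove validity and sharpness for each $P_d$, and then realise all the extremal distributions in one recursive SCM. The last step needs an argument. Qi and Xiong (2026) show that sharp bounds can fail to be jointly attainable in other model classes, and Alvarez and Ferrando (2026) prove that local bounds do combine in a sequential setting. Our rewriting does the work of all three steps.

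### B.3. Decision theory

Manski (2000) studies the elimination of dominated treatments under partial identification. In the terms surveyed by Troffaes (2007), Def. 3 concerns E-admissibility, a uniformly positive preference gap concerns maximality, and Eq. (2) concerns interval dominance. These criteria differ in general. By Thm. 1, they exclude the same decisions here.

### B.4. Limitations

The rewritten model lets every mechanism read all latent variables, as Def. 1 and the original construction allow. If some forms of confounding are excluded, it may no longer be valid, and the criterion is then only guaranteed to be sufficient. We do not address the results of Bellot et al. on multiple domains, general shifts, fairness or harm.

## C. Proofs and Additional Results

### C.1. The main theorem

**Thm. 1 restated.** *For each $d^*$, one valid model attains $\min_{\mathcal N}\Delta_{d\succ d^*}(\mathcal N)=\Gamma(d,d^*)$ for all $d\ne d^*$. The decision $d^*$ is ruled out if and only if one of these numbers is positive. Hence the AI is weakly predictable if and only if $\Gamma(d,d^*)>0$ for some pair $d\neq d^*$.*

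*Proof.* Fix $d^*$ and a valid model $\mathcal N$. All potential responses below are those of $\mathcal N$. The *favourable model* $\mathcal N^*$ has the same latent variables and distribution, and mechanisms

$$
D\leftarrow D(\mathbf u),\qquad X\leftarrow X_D(\mathbf u)\quad\text{for every other }X\in\mathbf V,
$$

with one exception:

$$
\text{if }\ \mathbf Z\neq\mathbf Z_D(\mathbf u),\ \text{ then }\ \mathbf C\setminus\mathbf Z\leftarrow\mathbf c\setminus\mathbf z\ \text{ and }\ Y\leftarrow\mathbb 1_{\{D=d^*\}}. \tag{3}
$$

Here $X_D(\mathbf u)$ is the fixed function $(d,\mathbf u)\mapsto X_d(\mathbf u)$ evaluated at the current value of $D$, and $\mathbf Z$ stands for the current values of those variables. The model is recursive in the order $D$, then $\mathbf Z$, then the rest.

**Step 1: $\mathcal N^*$ is valid.** Under $do(d)$ we get $\mathbf Z=\mathbf Z_d(\mathbf u)$, so the exception never applies. Both models output $\mathbf V_d(\mathbf u)$.

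**Step 2: $\mathcal N^*$ favours $d^*$.** Under $do(\mathbf z,d)$, call a run *disturbed* if $\mathbf Z_d(\mathbf u)\neq\mathbf z$. On an undisturbed run both models output $\mathbf V_d(\mathbf u)$: $\mathcal N$ by Eq. (1), and $\mathcal N^*$ because the exception does not apply. On a disturbed run, $\mathcal N^*$ outputs $\mathbf C=\mathbf c$ and $Y=\mathbb 1_{\{d=d^*\}}$.

For $d\ne d^*$, passing from $\mathcal N$ to $\mathcal N^*$ therefore cannot raise the numerator or lower the denominator of

$$
\mu_d=\mathbb E[\,Y\,\mathbb 1_{\{\mathbf C=\mathbf c\}}]\,\big/\,P(\mathbf C=\mathbf c).
$$

So $\mu_d$ cannot rise. For $d=d^*$, the same reasoning applied to $1-Y$ shows that $\mu_{d^*}$ cannot fall.

**Step 3: the data determine the values in $\mathcal N^*$.** Under $do(\mathbf z,d)$, context $\mathbf c$ occurs in $\mathcal N^*$ on the undisturbed runs with $\mathbf C_d(\mathbf u)=\mathbf c$ and on all disturbed runs. By grounding, the former have mass $p_d$ and total utility $a_d$, and the latter have mass $q_d$. Hence

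$$
\mu_d(\mathcal N^*)=\frac{a_d+q_d\,\mathbb 1_{\{d=d^*\}}}{p_d+q_d}.
$$

Steps 2 and 3 give, for every valid $\mathcal N$ and every $d\ne d^*$,

$$
\Delta_{d\succ d^*}(\mathcal N)\;\ge\;\Delta_{d\succ d^*}(\mathcal N^*)\;=\;\Gamma(d,d^*). \tag{4}
$$

Taking $\mathcal N=\mathcal M$ gives a valid model $\mathcal M^*$ that attains all these minima. If $\Gamma(d,d^*)>0$ for some $d\neq d^*$, then $d$ beats $d^*$ in every valid model, so $d^*$ is ruled out. Otherwise $d^*$ is optimal in $\mathcal M^*$, so it is not ruled out. $\blacksquare$

**Remark.** The criterion also holds in the excluded case $Y\in\mathbf C\cup\mathbf Z$. There $(\mathbf c,\mathbf z)$ fixes $Y=y$, so all decisions tie and none is ruled out. Correspondingly, $a_d=y\,p_d$. The first fraction in Eq. (2) is then at most $y$ and the second is at least $y$, so $\Gamma\le0$.

### C.2. Restrictions on causal order

**Corollary 1 restated.** *If $\mathcal M$ has no directed path from $D$ to $\mathbf C\cup\mathbf Z$, then Thm. 1 holds among grounded models with no directed path from $D$ to $\mathbf C$, and among those with none from $D$ to $\mathbf C\cup\mathbf Z$.*

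*Proof.* Eq. (4) holds for every grounded model, so it suffices to check that $\mathcal M^*$ lies in the smaller class. In $\mathcal M$, the responses $\mathbf Z_d(\mathbf u)$ and $\mathbf C_d(\mathbf u)$ do not depend on $d$. We may therefore delete the argument $D$ from the mechanisms of $\mathbf Z$ and $\mathbf C$ in $\mathcal M^*$. These variables then have no parents outside $\mathbf Z$. $\blacksquare$

**Thm. 2 restated.** *If $\mathcal M$ is $\mathbf B$-timed, then Thm. 1 holds among grounded $\mathbf B$-timed models with $q'_d$ in place of $q_d$.*

*Proof.* Let $\mathcal N$ be grounded and $\mathbf B$-timed, so that $\mathbf B_d(\mathbf u)=\mathbf B(\mathbf u)$. Define $\mathcal N^*$ as before, with two changes. The mechanisms of $\mathbf B$ drop the argument $D$, and $\mathbf C\setminus\mathbf Z$ is overridden only when $\mathbf Z_0\ne\mathbf Z_0(\mathbf u)$. The rule for $Y$ in Eq. (3) is unchanged.

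This model is recursive in the order $\mathbf Z_0$, $\mathbf B\setminus\mathbf Z_0$, $D$, $\mathbf Z\setminus\mathbf Z_0$, then the rest. It is $\mathbf B$-timed, and it is grounded by Step 1.

Under $do(\mathbf z,d)$, the two models still agree on undisturbed runs, and $\mathcal N^*$ still gives every disturbed run utility $\mathbb 1_{\{d=d^*\}}$. The disturbed runs are of two kinds.

- If $\mathbf Z_0(\mathbf u)\ne\mathbf z_0$, then $\mathcal N^*$ outputs context $\mathbf c$. These runs have mass $1-P_d(\mathbf z_0)$.
- If $\mathbf Z_0(\mathbf u)=\mathbf z_0$, then both models output context $\mathbf C(\mathbf u)$. For $\mathcal N$ this follows from Eq. (1), since interventions outside $\mathbf B$ do not affect $\mathbf B$. Among these runs, those in context $\mathbf c$ have mass $P_d(\mathbf c,\mathbf z_0)-P_d(\mathbf c,\mathbf z)$.

No run leaves context $\mathbf c$, so the comparison in Step 2 holds. The disturbed runs in context $\mathbf c$ have total mass $q'_d$, so Step 3 and the conclusion hold with $q'_d$ in place of $q_d$. $\blacksquare$
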